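# Specialization in the Extensive-Width Soft Committee Machine at High Temperature: First Order for Matched ReLU Students, Continuous for Ultra-Wide Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gibbs learning in the soft committee machine with $N$ Gaussian inputs, $K$ normalized student units and $M$ orthonormal teacher units, where $M/N\to\gamma\in(0,1]$. A recent high-temperature analysis predicted that the specialization transition disappears at finite $\gamma$. For ReLU activation and $K=M$, we prove that the transition persists in the high-temperature ensemble and is of first order for every $\gamma$. We bracket its position, find the exact learning curve on an interval preceding it, and show that the generalization error jumps. The jump also occurs in the quenched ensemble at sufficiently high fixed temperature. For ultra-wide students, $K/M\to\infty$, we obtain the exact high-temperature free energy for every non-affine Lipschitz activation and find a continuous transition. If the second Hermite coefficient is nonzero, as for ReLU, this formula is also the quenched free energy at every fixed positive temperature. The proofs use no replicas, symmetry ansatz or expansion in the overlaps.

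## I. Introduction

Statistical mechanics describes learning from examples through a Gibbs distribution over the weights of a network [1,2]. Its standard model of a layered network is the soft committee machine (SCM) [3], in which a student with $K$ hidden units learns from a teacher with $M$ hidden units. The central phenomenon is specialization: beyond a critical amount of data, individual student units align with individual teacher units.

Most of what is known concerns widths much smaller than the input dimension $N$. There, calculations with a site-symmetric ansatz give a first-order transition for sigmoidal units [4] and a continuous one for ReLU units [5]; see [6] for other activations. A replica calculation finds the continuous ReLU transition at all temperatures when $K/N\to0$, and lists $K\gtrsim N$ as an open problem [7].

Afanah and Rosenow [8] proposed a high-temperature description for all widths, based on three aggregated order parameters. They concluded that the transition disappears at finite $\gamma=M/N$, and that for $K=M=N$ the student stays on a plateau. Their calculation drops the squared student–student overlaps and all terms beyond second order in the student–teacher overlaps. The former contribute extensively at finite $\gamma$. The latter are the only terms that distinguish individual teacher units.

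Here we treat the same model without truncation and obtain three results.

1. For ReLU and $K=M$, the high-temperature ensemble has a first-order specialization transition at every $\gamma\in(0,1]$. Thus an arbitrarily small positive $\gamma$ makes the learning curve discontinuous.
2. For $K/M\to\infty$ and any non-affine Lipschitz activation, the high-temperature free energy has an explicit variational formula, and the transition is continuous.
3. If the second Hermite coefficient is nonzero, the high-temperature ensemble approximates the quenched one whenever the number of examples is large compared with $NM$. The first result therefore holds at high fixed temperature, and the second at every fixed positive temperature.

The work closest to the first result is that of Barbier and coworkers [9,10], who predict discontinuous specialization at extensive width by non-rigorous methods. Their setting is Bayes-optimal inference, whereas our student is a Gibbs learner trained on noiseless labels. Bayes-optimal learning has also been solved at fixed width [11] and for quadratic activation [12], where individual units cannot be identified.

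The second result uses the convexity of the infinite-width problem [13]. Mixtures of unspecialized and aligned units were predicted, for targets depending on few directions, by Rubin, Seroussi and Ringel [14] and by Baglioni et al. [15]. Our proofs also borrow covering arguments from nonlinear large deviations [16] and the Gross–Witten integral [17].

## II. Model

The student weights $J_1,\dots,J_K\in\mathbb R^N$ are unit vectors, and the teacher weights $B_1,\dots,B_M$ are orthonormal. Throughout, $K\ge M$ and $N\to\infty$ with $M/N\to\gamma\in(0,1]$. For a standard Gaussian input $\xi$ and a Lipschitz activation $g$, the outputs are

$$\sigma=\frac{\sqrt M}{K}\sum_{i=1}^K g(J_i\cdot\xi),\qquad \tau=\frac1{\sqrt M}\sum_{j=1}^M g(B_j\cdot\xi).$$

The generalization error $\varepsilon_g$ is the mean of $(\sigma-\tau)^2/2$. The training error $\epsilon_t$ is its average over $P$ independent inputs.

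Let $\mu$ be the uniform probability measure on students, $\beta$ the inverse temperature, and $\alpha=\beta P/(NK)$. The *quenched* and *high-temperature* ensembles are the Gibbs measures with partition functions

$$Z_q=\int e^{-\alpha NK\epsilon_t}\,d\mu,\qquad Z=\int e^{-\alpha NK\varepsilon_g}\,d\mu .$$

The second is the ensemble studied in [8]. An event is *negligible* if its Gibbs probability is at most $e^{-\kappa NK}$ for some $\kappa>0$ and all large $N$. Its complement is *typical*.

For matrices, $A\cdot A'$ and $\|A\|$ denote the Frobenius product and norm. Define the overlaps $Q_{ii'}=J_i\cdot J_{i'}$ and $R_{ji}=B_j\cdot J_i$, and the order parameters

$$\tilde r_k=\frac1K\sum_{i,j}R_{ji}^k .$$

The first two are $\tilde R$ and $\tilde r$ of [8]. Specialization is measured by $\tilde r_4$. It tends to zero exactly when all but a vanishing fraction of the student units have vanishing overlap with every teacher unit.

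Let $c_k$ be the squared coefficients of $g$ in the orthonormal Hermite basis. Then, exactly,

$$\varepsilon_g=\frac12\sum_{k\ge1}c_ke_k,\qquad e_k=\frac1M\Big\|\frac MK\sum_iJ_i^{\otimes k}-\sum_jB_j^{\otimes k}\Big\|^2=\frac M{K^2}\sum_{i,i'}Q_{ii'}^k-2\tilde r_k+1. \tag{1}$$

For ReLU, $c_1=1/4$ and $2\pi\sum_{k\ge2}c_kq^k=q^2/2+\psi(q)$ [5], where

$$\psi(q)=\chi(q^2)=\sqrt{1-q^2}+q\arcsin q-1-\frac{q^2}2,\qquad \psi_1=\psi(1)=\frac{\pi-3}2 .$$

## III. Results and Discussion

### A. Solutions for $K=M$ with finite $\gamma$

For $\alpha>2\pi(1-\gamma)$, set

$$\bar r=1-\frac{2\pi(1-\gamma)}\alpha,\qquad \varepsilon_0=\frac14-\frac3{4\pi}+\frac{2-\gamma}{4\alpha},\qquad \Lambda=\frac{\alpha\,\chi(0.8\,\bar r)}{2\pi\gamma}. \tag{2}$$

As a function of $\alpha$, $\Lambda$ increases from $0$ to $\infty$. Let $\alpha_0<\alpha_-<\alpha_+$ be the points where it equals $0.25$, $0.29$ and $0.57$.

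**Theorem 1.** *Consider the high-temperature ensemble with ReLU activation and $K=M$. There are an absolute constant $c>0$ and thresholds $\alpha_c=\alpha_c(N)\in[\alpha_-,\alpha_+]$ with the following property. For every $\eta>0$, uniformly for $\alpha$ in compact subsets of $(\alpha_0,\infty)$, a typical student satisfies one of*

$$\text{(u)}\qquad \tilde r_4\le\eta,\quad |\tilde r_2-\bar r|\le\eta,\quad |\varepsilon_g-\varepsilon_0|\le\eta;$$

$$\text{(s)}\qquad \tilde r_4\ge c\gamma/\alpha,\quad \varepsilon_g\le\varepsilon_0-c\gamma/\alpha .$$

*Alternative (u) is typical for $\alpha\le\alpha_c-\eta$, and (s) is typical for $\alpha\ge\alpha_c+\eta$.*

Since $\varepsilon_0$ is continuous and $c$ does not depend on $\eta$, both the error and the order parameter jump at $\alpha_c$. For $\gamma=1$ the bracket is $48.6<\alpha_c<95.6$. For small $\gamma$ it is

$$3.2\sqrt\gamma<\frac{\alpha_c}{2\pi}-1<4.7\sqrt\gamma ,$$

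so the transition emerges from the narrow-network value $2\pi$.

At $\gamma=1$, the constant in $\varepsilon_0$ is the plateau found in [8], but the student leaves this branch at a finite load. As $\gamma\to0$, Eq. (2) reproduces the expressions assigned in [8] to the specialized phase. At positive $\gamma$ they describe a student that has found the span of the teacher vectors without resolving the vectors themselves.

The proof (Appendix B) rests on a change of variables. For $K=M$, the quadratic part of the energy becomes Gaussian, and the orientation of the student within the teacher subspace becomes an independent random rotation. This rotation makes specialization cooperative, since each aligned unit leaves fewer directions for the others to explore. Collective specialization therefore becomes favorable while the specialization of a small fraction of units is still too costly.

### B. Solutions in the ultra-wide regime $K/M\to\infty$

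We describe a unit by its overlap $m$ with one teacher vector and by its squared projection $r$ on the teacher subspace. For a probability measure $\nu$ on $\{m\ge0,\ m^2\le r\le1\}$, write $x_2=\int r\,d\nu$ and $x_k=\int m^kd\nu$ for $k\ge3$. Define

$$\mathcal E(\nu)=\frac{c_2(1-x_2)^2}{2(1-\gamma)}+\frac12\sum_{k\ge3}c_k(1-x_k)^2,$$

$$S(m,r)=\frac{1-\gamma}2\ln\frac{1-r}{1-\gamma}+\frac\gamma2\ln\frac{r-m^2}\gamma .$$

For $\gamma=1$, set $r=1$ and omit the terms containing $1-\gamma$.

Let $f_0(\alpha)$ be the minimum over $r$ of $\alpha\mathcal E(\delta_{(0,r)})-S(0,r)$, attained at $r_0$. Put $a=\alpha c_2(1-r_0)/(1-\gamma)$, with $a=0$ if $\gamma=1$, and

$$I_\alpha(m)=S(0,r_0)+ar_0-\max_r\,[S(m,r)+ar],\qquad \phi(m)=\sum_{k\ge3}c_km^k .$$

**Theorem 2.** *Let $g$ be Lipschitz and not affine, and let $K/M\to\infty$. For every $\alpha>0$,*

$$\lim_{N\to\infty}-\frac{\ln Z}{NK}=f(\alpha):=\min_\nu\Big[\alpha\mathcal E(\nu)-\int S\,d\nu\Big]. \tag{3}$$

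*The function $f$ is continuously differentiable. For any minimizer $\nu$ and any $\eta>0$, it is typical that $\varepsilon_g$ lies within $\eta$ of $f'(\alpha)=\mathcal E(\nu)$. For each $k\ge3$ with $c_k>0$, it is typical that $|\tilde r_k-x_k|\le\eta$.*

*The equation*

$$\alpha=\min_{0<m<1}\frac{I_\alpha(m)}{\phi(m)} \tag{4}$$

*has a unique solution $\alpha_*$. For $\alpha\le\alpha_*$, the minimizer is $\delta_{(0,r_0)}$. For $\alpha>\alpha_*$, every minimizer puts positive mass on $m>0$, all of it on $m\ge\gamma/(2\alpha\phi(1))$. This mass tends to zero as $\alpha\downarrow\alpha_*$, and $f$ is not twice differentiable at $\alpha_*$.*

The specialized fraction thus grows continuously from zero, while each specialized unit has a finite overlap from the start. For ReLU at $\gamma=1$, Eq. (4) gives $\alpha_*\approx135$. The theorem also covers sigmoidal activations.

### C. Quenched disorder at finite temperature

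**Theorem 3.** *Let $g$ be Lipschitz with $c_2>0$. Fix $\kappa>0$ and a compact range of positive $\alpha$. There is a constant $p_0$ such that, for each $\alpha$ in this range and $P\ge p_0NM$, the following hold with probability tending to one over the training set:*

- $|\ln Z_q-\ln Z|\le\kappa NK$*;*
- *every event of high-temperature probability at most $e^{-\kappa NK}$ has quenched probability at most $2e^{-\kappa NK/2}$.*

Since $P/(NM)=\alpha K/(\beta M)$, this has two consequences.

For ReLU and $K=M$, fix $\eta$ and a compact range of $\alpha$ in Theorem 1. Its conclusions then hold in the quenched ensemble for every sufficiently small fixed $\beta>0$. When $\eta$ is small, (u) and (s) are separated by a gap, so the discontinuity occurs at finite temperature and finite $P/(NK)$.

For $K/M\to\infty$, the condition on $P$ holds at every fixed $\beta$. Hence, when $c_2>0$, Eq. (3) is the exact quenched free energy at that temperature, and $f'$ is the quenched learning curve.

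## IV. Conclusion

Specialization remains a sharp transition when the width of the teacher is proportional to the input dimension. For ReLU at high temperature, its order depends on the student: it is first order at matched width and continuous in the ultra-wide limit. Aggregated order parameters, as proposed in [8], do give an exact ultra-wide theory once the higher moments $\tilde r_k$ are included.

Several questions remain open. For $K=M$, we have not proved that $\alpha_c(N)$ converges or computed the specialized branch, and our lower bound on the jump is very small and not optimized. We have also not treated $\alpha\le\alpha_0$ or low temperatures in that case. The order of the transition at finite ratios $K/M>1$ is not determined here.

## Appendix A: Removal of the linear term and of the disorder

The triangle inequality in Eq. (1) gives, for $k\ge2$,

$$\frac M{K^2}\sum_{i,i'}|Q_{ii'}|^k\le\frac M{K^2}\|Q\|^2\le(1+\sqrt{e_2})^2,\qquad e_k\le(2+\sqrt{e_2})^2. \tag{A1}$$

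The $\mu$-averages of $e_1$ and $e_2$ are bounded. Hence $\int\varepsilon_g\,d\mu=O(1)$, and $Z\ge e^{-O(NK)}$ by Jensen's inequality.

### 1. The linear term

Write $\hat\varepsilon=\varepsilon_g-c_1e_1/2$.

**Lemma 1.** *For every fixed $L$,*

$$Z\ge e^{-o(NK)}\int_{e_1,e_2\le L}e^{-\alpha NK\hat\varepsilon}\,d\mu .$$

*Proof.* Let $\bar J$ and $\bar B$ be the averages of the student and teacher vectors, so that $e_1=M|\bar B-\bar J|^2$. Cover the possible values of $\bar B-\bar J$ by $e^{O(N\ln M)}$ balls of radius $1/M$. Keep the ball that contributes most to the integral, and call its center $d$. Then $|d|=O(M^{-1/2})$.

Apply the map

$$J_i'=\frac{J_i+d}{|J_i+d|}=J_i+d-(d\cdot J_i)J_i+O(|d|^2).$$

It is injective, and its Jacobian is at least $(1-O(|d|))^{NK}=e^{-o(NK)}$. By (A1),

$$|\bar J'-\bar B|\le\|Q\|\,|d|/K+O(1/M)=O(1/M),$$

so the new value of $e_1$ is $o(1)$.

The squared displacements sum to $O(K/M)$. Therefore $\|R'-R\|^2=o(K)$ and

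$$\|Q'-Q\|^2=O\big(\|Q\|K/M+K^2/M^2\big)=o(K^2/M).$$

For $k\ge2$, use $|x'^k-x^k|\le k(|x|+|x'|)|x'-x|$ and Cauchy–Schwarz. They show that $e_k$ changes by at most $k\cdot o(1)$. Since $\sum kc_k=\mathbb Eg'^2<\infty$, $\hat\varepsilon$ changes by $o(1)$. ∎

### 2. Proof of Theorem 3

Since $c_2>0$, (A1) gives $e_k=O(1+\varepsilon_g)$ uniformly in $k\ge2$. The Hermite series of $(\sigma-\tau)/\sqrt{1+\varepsilon_g}$ therefore converges in $L^2$ uniformly over students and dimensions. Each truncation has a bounded fourth moment, by Gaussian hypercontractivity. Thus the variables $(\sigma-\tau)^2/(1+\varepsilon_g)$ are uniformly integrable.

Given $L\ge1$ and $\eta>0$, it follows that some $T$ satisfies

$$\mathbb E\min\{(\sigma-\tau)^2/2,\,T\}\ge\min\{\varepsilon_g,L\}-\eta/2$$

for all students. When $\varepsilon_g>L$, apply uniform integrability to $(\sigma-\tau)\sqrt{L/\varepsilon_g}$.

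The truncated loss is $\sqrt{2T}$-Lipschitz in $\sigma$, and $\sigma/\sqrt M$ is a convex combination of functions $g(J\cdot\xi)$. Symmetrization and the contraction principle [18] bound the expected supremum, over students, of its mean minus its training average by

$$2\sqrt{2T}\,\mathrm{Lip}(g)\sqrt{MN/P}.$$

This supremum concentrates by the bounded differences inequality. For large $p_0$, with probability tending to one,

$$\epsilon_t\ge\min\{\varepsilon_g,L\}-\eta\quad\text{for all students.} \tag{A2}$$

Uniform integrability also gives $\mathbb E|\epsilon_t-\varepsilon_g|=o(1)(1+\varepsilon_g)$. The high-temperature average of $\varepsilon_g$ is at most its $\mu$-average, hence bounded. Jensen's inequality in that ensemble then yields $Z_q\ge Ze^{-\alpha\eta NK}$ with probability tending to one.

By (A2), an event of high-temperature probability $p$ contributes at most $e^{\alpha\eta NK}(pZ+e^{-\alpha LNK})$ to $Z_q$. Choose $\eta$ and $L$ so that $\alpha\eta\le\kappa/4$ and $e^{-\alpha LNK}\le Ze^{-\kappa NK}$. Both claims follow. ∎

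## Appendix B: The realizable case $K=M$

We use the notation

$$t=\frac\alpha{2\pi},\qquad \bar y=1-\bar r=\frac{1-\gamma}t,\qquad \ell(y)=-\tfrac12\ln(1-y),\qquad \Psi(A)=\sum_{i,j}\psi(A_{ij}).$$

The values $t_0,t_\pm$ correspond to $\alpha_0,\alpha_\pm$. In finite-$N$ formulas, $\gamma$ means $M/N$. This changes $\Lambda$ by $o(1)$, which the numerical margins below absorb. All error terms are uniform on compact ranges of $t\ge t_0$.

We repeatedly use the entropy inequality: for probability laws $\varrho$ and $\mathbb P$,

$$\mathbb E_\varrho F\le\mathrm{KL}(\varrho\,|\,\mathbb P)+\ln\mathbb E_{\mathbb P}e^F .$$

### 1. Gaussian representation

We first show that it suffices to prove Theorem 1, with $\hat\varepsilon$ in place of $\varepsilon_g$, for the *auxiliary ensemble*

$$|\det R|\,e^{-\alpha NK\hat\varepsilon}\,d\mu .$$

Let $\hat Z=\int e^{-\alpha NK\hat\varepsilon}d\mu\ge Z$. For large $L$, at least half of $\hat Z$ comes from $e_2\le L$. Both $\hat\varepsilon$ and $e_2$ are invariant under the sign changes $J_i\to-J_i$, and the average of $e_1$ over signs is $2$. Markov's inequality and Lemma 1 give $Z\ge e^{-o(N^2)}\hat Z$. Consequently, events that are negligible without the linear term remain negligible with it, and $e_1>\eta$ is negligible in the original ensemble.

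To insert the determinant, move each $J_i$ independently to a uniform point $J_i'$ in the spherical cap of radius $N^{-2}$ around it. This preserves $\mu$ and changes $(\hat\varepsilon,\tilde r_2,\tilde r_4)$ by $o(1)$. For large $N$ and any vector $v$, we have $\mathbb E|v\cdot J_i'|\ge N^{-3}|v|$. By multilinearity we may replace $J_i'$ by $B_i$ one unit at a time, which gives $\mathbb E|\det R'|\ge N^{-3K}$.

Any set of values of the three observables thus has weight at most $e^{o(N^2)}$ times the auxiliary weight of its $o(1)$-neighborhood. The total auxiliary weight is at most $\hat Z$, because $|\det R|\le1$. This proves the reduction, up to adjusting $c$ and $\eta$.

Now let $V$ be the $(N-M)\times K$ matrix of student components orthogonal to the teacher subspace. Put

$$C=Q-\mathbb 1,\qquad X=R^TR=\mathbb 1+C-V^TV,\qquad R=OX^{1/2},$$

with $O$ orthogonal. For square matrices, $|\det R|\,dR\propto dX\,dO$, where $dO$ is Haar measure. The normalization of the units says that $C$ has zero diagonal. Hence

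$$|\det R|\,d\mu\propto 1_{X\succ0}\,dC\,dV\,dO .$$

Equation (1) becomes $2\pi\hat\varepsilon=\psi_1+H$, where

$$KH=\tfrac14\|C\|^2+\tfrac12\|V\|^2+\tfrac12\Psi(C)-\Psi(R).$$

Let $\mathbb P_t$ be the law under which $O$ is Haar and the entries of $V$ and the $C_{ij}$ with $i<j$ are centered Gaussians of variance $1/(Nt)$, all independent. Define

$$\Xi(t,\lambda)=\frac1{NK}\ln\mathbb E_t\Big[1_{X\succ0}\,e^{Nt[\lambda\Psi(R)-\Psi(C)/2]}\Big],\qquad \Xi(t)=\Xi(t,1). \tag{B1}$$

We write $\langle\cdot\rangle$ for the corresponding Gibbs average. At $\lambda=1$ this is the auxiliary ensemble.

### 2. Preliminary estimates

Write $1-\sqrt{1-x}=\sum_{n\ge1}b_nx^n$. Then $\chi(x)=\sum_{n\ge2}b_nx^n/(2n-1)$, and all coefficients are positive. In particular, $\chi(x)/x^2$ is increasing and convex, and $\ln\chi(e^s)$ is convex in $s$. Using $\psi'(1)=\pi/2-1$, we obtain

$$\frac1{24}\le\frac{\chi(x)}{x^2}\le\frac{1+0.7x}{24},\qquad q\psi'(q)\le8.07\,\psi(q),\qquad \psi'(q)^2\le4.61\,\psi(q). \tag{B2}$$

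For $0<y\le1$ we also obtain

$$\chi(xy)/\chi(x)\ \text{ is nonincreasing in $x$ and at most $y^2$.} \tag{B3}$$

The increasing convex function $\Gamma(x)=\chi(x)/x$ satisfies

$$\psi_1-\Gamma(x)\le\psi_1\sqrt{1-x}. \tag{B4}$$

Indeed, the right side minus the left equals

$$\sum_{n\ge1}b_n\Big[\frac{2n-1}{(2n+1)(2n+2)}-\psi_1\Big]x^n .$$

The brackets are positive for $n\le4$ and negative afterwards. Divided by $x^4$, the sum is decreasing, and it vanishes at $x=1$.

**Cells.** Round every entry of $R$ toward zero to a multiple of $N^{-1/4}$, and call the result $[R]$. The columns of $R$ have norm at most one, so each rounded column has at most $\sqrt N$ nonzero entries. There are therefore only $e^{o(N^2)}$ values of $[R]$. The matrices with a given value and with columns of norm at most one form a convex *cell*.

Since $|\psi'(q)|\le q^2$ and $\psi''(q)\le q^2/\sqrt{1-q^2}$, we have uniformly

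$$\Psi(R)-\Psi([R])=o(K),\qquad \|\psi'(R)-\psi'([R])\|^2=o(K), \tag{B5}$$

where $\psi'$ acts entrywise.

**Lemma 2.** *For $t\ge t_0$, $\mathbb P_t(X\succ0)\to1$. Hence $\Xi(t,\lambda)\ge-o(1)$ for $\lambda\ge0$.*

*Proof.* Put $u=\gamma/t$. By (B2),

$$u=\frac{\chi(0.8\bar r)}\Lambda\le\frac{2\bar r^2(1+0.56\bar r)}{75\Lambda}. \tag{B6}$$

Adding an independent diagonal of operator norm $o(1)$ turns $C$ into a GOE matrix. The largest eigenvalue of $V^TV-C$ is

$$\max_{s\ge0}\ \max_{|x|=s,\,|v|=1}\big(2x^TVv-v^TCv-s^2\big).$$

For fixed $s$, the increments of this Gaussian process are dominated by those of $2(Nt)^{-1/2}(G\cdot x+\sqrt{1+s^2}\,G'\cdot v)$, where $G,G'$ are independent standard Gaussian vectors. By the Sudakov–Fernique inequality [18], for any $0<w<1$ the expected inner maximum is at most

$$2s\sqrt{\bar y}+2\sqrt{u(1+s^2)}-s^2\le w+\frac uw+\frac{\bar y}{1-w}.$$

Only $s\le\|V\|_{\rm op}=O(1)$ matters. Gaussian concentration and a finite net in $s$ give the same bound for the eigenvalue, up to $o(1)$ in probability.

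Take $w=\bar r/3$ and use $\Lambda\ge1/4$. The smallest eigenvalue of $X$ is asymptotically at least

$$\bar r\Big[\frac23-0.32(1+0.56\bar r)-\frac{1-\bar r}{3-\bar r}\Big]>0.01\,\bar r,$$

because $(1-\bar r)/(3-\bar r)\le1/3-2\bar r/9$. The last claim follows from $\mathbb E_t\sum C_{ij}^4=O(1)$ and Jensen's inequality. ∎

### 3. The entropic cost of specialization

**Lemma 3.** *Let $\varrho$ be a law of $(C,V,O)$ with $X\succ0$ almost surely. Put $D=N^{-1}\mathrm{KL}(\varrho\,|\,\mathbb P_t)$ and $\bar R=\mathbb E_\varrho R$. For large $N$,*

$$t\Psi(\bar R)\le0.99\,D$$

*if $t_0\le t\le t_-$, and also if $t_0\le t\le t_+$ and $D\le10^{-6}\gamma K$.*

*Proof.* By the chain rule, $D=D_X+D_O$. Here $D_X$ comes from the marginal law of $(C,V)$, and $D_O$ from the conditional law of $O$.

Let $\bar X=\mathbb E_\varrho X$. Since $\bar R^T\bar R\preceq\bar X$, there is a singular value decomposition

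$$\bar R\bar X^{-1/2}=\sum_k\sqrt{y_k}\,u_kv_k^T,\qquad 1\ge y_1\ge\dots\ge y_M\ge0 .$$

*Step 1: the rotation.* For $\theta$ uniform on the unit sphere of $\mathbb R^{n+1}$ and $s\ge0$,

$$\ln\mathbb Ee^{s\theta_1}\le\Omega_n(s^2):=\max_m\,[sm-n\ell(m^2)].$$

To see this, integrate by parts under the tilted law to get $n\mathbb E\theta_1=s(1-\mathbb E\theta_1^2)$. So $\mathbb E\theta_1$ is at most the maximizer $m$, which solves $nm=s(1-m^2)$. Integrating in $s$ gives the bound. Moreover, $\Omega_n'=(1-m^2)/(2n)$, so $\Omega_n$ is increasing and concave.

Apply the entropy inequality conditionally on $(C,V)$ to

$$\sum_{k<M}s_k\,(O^Tu_k)\cdot(X^{1/2}\bar X^{-1/2}v_k),\qquad s_k\ge0 .$$

Its mean under $\varrho$ is $\sum s_k\sqrt{y_k}$. Under Haar measure, given its predecessors, $O^Tu_k$ is uniform on the unit sphere of a subspace of dimension $M-k+1$. The conditional logarithmic Laplace transform is thus at most

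$$\sum_{k<M}\Omega_{M-k}\big(s_k^2\,|X^{1/2}\bar X^{-1/2}v_k|^2\big).$$

By concavity, its mean is at most $\sum\Omega_{M-k}(s_k^2)$. Optimizing each $s_k$ gives

$$D_O\ge\gamma\sum_k\Big(1-\frac kM\Big)\ell(y_k)\ge\gamma\,\frac{M-1}{2M}\sum_k\ell(y_k). \tag{B7}$$

The second bound is Chebyshev's sum inequality.

*Step 2: the Gram matrix.* For $A\succeq0$ with off-diagonal part $A_{\rm off}$, Gaussian integration and $\ln(1+x)\ge x-x^2/2$ give

$$\frac1N\ln\mathbb E_te^{NA\cdot X/2}\le\frac{\bar r}2\operatorname{Tr}A+\frac{\bar y\|A\|^2+\|A_{\rm off}\|^2}{4t}.$$

Let $r_k\le1$ be the diagonal entries of $\bar X$ and $\lambda_k$ its eigenvalues. Relabel so that both are decreasing, and put

$$\rho_k=(r_k-\bar r)_+/\sqrt{\bar y},\qquad z_k=(\lambda_k-\bar r)_+ .$$

Take $A=A_1+A_2$ with

$$A_1=\frac t{2\bar y}\operatorname{diag}(r_k-\bar r)_+,\qquad A_2=\frac t2(\bar X-\bar r\mathbb 1)_+ .$$

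If $\bar y=0$, set $\rho=0$ and $A_1=0$. Separating diagonal and off-diagonal entries shows that

$$\bar y\|A\|^2+\|A_{\rm off}\|^2\le2\bar y\|A_1\|^2+2\|A_2\|^2 .$$

The entropy inequality therefore yields

$$D_X\ge\frac t8\sum_k(\rho_k^2+z_k^2). \tag{B8}$$

*Step 3: the energy gain.* Let $h(y)=\chi(\bar ry)/\chi(\bar r)$, which is convex and at most $y^2$. Let $\Gamma_i=\Gamma(\max\{r_i,\bar r\})$. Then

$$\chi(r_iy)\le r_i\Gamma_i\,h(y).$$

This follows from (B3) if $r_i\ge\bar r$, and from convexity of $\chi$ otherwise.

Put $Y=\sum y_kv_kv_k^T$. The $i$th column of $\bar R$ has squared norm $r_i\,n_i^TYn_i$, where $n_i$ is the normalized $i$th column of $\bar X^{1/2}$. Superadditivity of $\chi$ and Jensen's inequality give the first bound in

$$\Psi(\bar R)\le\sum_i\Gamma_i\big(\bar X^{1/2}h(Y)\bar X^{1/2}\big)_{ii}\le\sum_k\Gamma_k\lambda_kh(y_k).$$

The second is the von Neumann–Horn inequality [19]: the trace of a matrix product is at most the sum of the products of the ordered singular values.

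By convexity of $\Gamma$ and (B4), $\Gamma_k\le\Gamma(\bar r)+\psi_1\rho_k$. Also $\lambda_k\le\bar r+z_k$. Put $\zeta=\chi(\bar r)/\bar r^2\in[1/24,\psi_1]$. Using $h\rho z\le(\rho^2+z^2)/2$ and completing squares,

$$h\,(\Gamma(\bar r)+\psi_1\rho)(\bar r+z)-\frac{0.99}8(\rho^2+z^2)\le\chi(\bar r)\Big[h+\frac{2(\zeta+\psi_1^2/\zeta)}{0.99-4\psi_1}h^2\Big].$$

The coefficient of $h^2$ is largest at $\zeta=1/24$, where it is below $0.46$. With (B8), we obtain

$$t\Psi(\bar R)\le0.99D_X+\gamma\Lambda\sum_kG(y_k),\qquad G(y)=(1+0.46y^2)\frac{\chi(\bar ry)}{\chi(0.8\bar r)}. \tag{B9}$$

*Step 4: the bound $G\le1.7\,\ell$.* For $y\le0.8$, (B3) gives $G(y)\le2.03y^2$. This suffices because $\ell(y)\ge1.2y^2$. Indeed, the only interior local minimum of $\ell(y)-1.2y^2$ is at $y=1/2+1/\sqrt{24}$, where its value exceeds $0.01$.

For $y\ge0.8$, (B3) bounds $G$ by the convex function $(1+0.46y^2)\chi(y)/\chi(0.8)$. We compare it with tangent lines of the convex function $1.7\,\ell$, using $\chi(0.8)=0.037477\ldots$ and $\chi(0.9)=0.051176\ldots$:

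| $y$ | $0.8$ | $0.9$ | $1$ |
|---|---|---|---|
| Upper bound on $G$ | $1.295$ | $1.875$ | $2.759$ |
| Tangent at $0.85$, rounded down | $1.329$ | $1.895$ | |
| Tangent at $0.9$, rounded down | | $1.957$ | $2.807$ |

These endpoint comparisons prove the bound on $[0.8,0.9]$ and $[0.9,1]$.

*Step 5: summation.* If $t\le t_-$, then (B7) gives

$$\gamma\Lambda\sum_kG(y_k)\le(2\cdot1.7\cdot0.29+o(1))D_O\le0.99D_O .$$

Suppose instead that $t\le t_+$ and $D\le10^{-6}\gamma K$. By the first bound in (B7), the indices $k\le M/100$ contribute at most $(1.7\cdot0.57/0.99+o(1))D_O\le0.98D_O$.

The second bound gives $\gamma\sum\ell(y_k)\le3D_O$. For $k>M/100$, monotonicity then implies $y_k\le2\ell(y_k)\le6\cdot10^{-4}$. Hence $G(y_k)\le2.03y_k^2\le0.003\,\ell(y_k)$, and these indices contribute at most $0.01D_O$. In both cases, (B9) proves the lemma. ∎

### 4. A specialized state

**Lemma 4.** $\Xi(t_+)\ge0.002\gamma-o(1)$.

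*Proof.* We need the lower bound in the Gross–Witten formula [17]. For $1/2<m<1$,

$$\mathbb P(\operatorname{Tr}O\ge mM)\ge\exp\Big\{-M^2\Big[\frac18-\frac14\ln(2-2m)+o(1)\Big]\Big\}. \tag{B10}$$

We recall its derivation from standard random matrix results [20]. Restrict to $SO(M)$ and put $n=\lfloor M/2\rfloor$. By Weyl's formula, $\operatorname{Tr}O=M-4\sum_{k\le n}x_k$, where the $x_k\in[0,1]$ have density proportional to

$$\prod_{k<l}(x_k-x_l)^2\prod_kx_k^{\pm1/2}(1-x_k)^{-1/2}.$$

Selberg's integral gives the normalization $4^{-n^2}e^{o(n^2)}$.

Replace $(1-x_k)^{-1/2}$ by $e^{-nbx_k}$ on $[0,\infty)$. The resulting Laguerre ensemble has normalization $b^{-n^2}e^{-3n^2/2+o(n^2)}$. In it, $\max x_k\to4/b$ and $n^{-1}\sum x_k\to1/b$ in probability. For $b>2/(1-m)$, such configurations lie in $[0,1]^n$ and satisfy the trace constraint. Their original probability is at least $(4/b)^{n^2}e^{-n^2/2+o(n^2)}$. Letting $b\downarrow2/(1-m)$ proves (B10).

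Next, $C$ and $V^TV$ are asymptotically free [20]. The first four spectral moments of $X/\bar r-\mathbb 1$ therefore converge to

$$0,\qquad v=\frac{u(1+\bar y)}{\bar r^2},\qquad -\frac{\bar yu^2}{\bar r^3}\ge-v^2,\qquad 2v^2+\frac{\bar yu^3}{\bar r^4}\le2v^2+v^3 .$$

At $\Lambda=0.57$, (B6) gives $v\le0.1$. For $x\ge-1$,

$$\sqrt{1+x}\ge1+\frac x2-\frac{x^2}8+\frac{x^3}{16}-\frac{5x^4}{16},$$

because the remainder of the cubic Taylor polynomial, divided by $x^4$, is increasing and equals $-5/16$ at $x=-1$. With Lemma 2, this gives for large $N$

$$\mathbb E_t\big[\operatorname{Tr}X^{1/2}\,\big|\,X\succ0\big]\ge0.98K\sqrt{\bar r}.$$

Condition $\mathbb P_t$ on $X\succ0$ and on $\operatorname{Tr}O\ge0.915M$. The matrices $O$ and $X$ remain independent, and $\mathbb EO$ is a multiple of the identity. Hence

$$\mathbb E\operatorname{Tr}R/K\ge0.915\cdot0.98\sqrt{\bar r}>\sqrt{0.8\bar r}.$$

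Convexity of $\psi$ gives $t\,\mathbb E\Psi(R)/K\ge t\chi(0.8\bar r)=0.57\gamma+o(1)$. Also $\mathbb E\Psi(C)=O(1)$. By (B10), the conditioning costs relative entropy at most $(0.568+o(1))M^2$. The entropy inequality applied to (B1) proves the claim. ∎

### 5. A differential inequality

The next lemma will show that specialization lowers the total error and cannot be lost as $t$ increases.

**Lemma 5.** *For $t\ge t_0$ and $1\le\lambda\le1.01$,*

$$t\,\partial_t\Xi\ge\frac\lambda{16}\,\partial_\lambda\Xi-o(1),\qquad\text{where}\quad\partial_\lambda\Xi=\frac tK\langle\Psi(R)\rangle\ge0 .$$

*Proof.* We use the following observation. If $\Phi$ is a convex function of a square matrix, then

$$\mathbb E_O\Phi(OT)\ \text{ depends only on $T^TT$ and is nondecreasing in it.} \tag{B11}$$

Indeed, $T^TT\preceq T'^TT'$ implies that $T$ is a contraction times $T'$, and every contraction is a convex combination of orthogonal matrices.

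Extend $\psi$ by its tangent lines outside $[-1,1]$, and put $F(X)=\mathbb E_Oe^{Nt\lambda\Psi(OX^{1/2})}$. By (B11), $\nabla F\succeq0$.

Couple different values of $t$ by $C=C_1/\sqrt t$ and $V=V_1/\sqrt t$. Then

$$t\,\partial_tX=-\tfrac12(2X-\mathbb 1-Q).$$

The event $X\succ0$ grows with $t$, since $\mathbb 1+sC-s^2V^TV\succeq sX$ for $0\le s\le1$. Also, $t\Psi(C)$ decreases with $t$, since $\psi$ contains only powers of degree at least four. Both effects can be dropped in a lower bound on $\partial_t\Xi$.

Let $\varphi(q)=\frac32(1-q^{-1/2})_+$ and $U=\frac1{16}\mathbb 1+\varphi(Q)$, defined through the spectrum of $Q$. We claim that

$$2X-\mathbb 1-Q\preceq\tfrac12(XU+UX). \tag{B12}$$

Put $W=2\cdot\mathbb 1-U$ and $s=25/16$. Since $0\prec X\preceq Q$,

$$\tfrac12(XW+WX)\preceq\frac{(s+W)X(s+W)}{4s}\preceq\frac{(s+W)Q(s+W)}{4s}.$$

At an eigenvalue $q$ of $Q$, with $z=\min\{1,q^{-1/2}\}$, the last matrix has eigenvalue

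$$\tfrac4{25}\big(2+\tfrac32z\big)^2q\le(1+z^2)q\le1+q .$$

This proves (B12).

Differentiating $F((\mathbb 1+xU)X(\mathbb 1+xU))$ at $x=0$ gives

$$\nabla F\cdot(XU+UX)=Nt\lambda\,\mathbb E_O\big[e^{Nt\lambda\Psi(R)}\,\psi'(R)\cdot RU\big].$$

For fixed $(C_1,V_1)$, the $O$-average of the integrand in (B1) vanishes up to some value of $t$ and is continuously differentiable afterwards. The identity above and (B12) bound its derivative from below by a bounded expression. Integrating that bound in $t$ and averaging over $(C_1,V_1)$ yields

$$t\,\partial_t\Xi\ge\frac{t\lambda}K\Big\langle\Psi(R)-\frac14\,\psi'(R)\cdot RU\Big\rangle. \tag{B13}$$

It remains to bound the last term. We have

$$\varphi(Q)X\varphi(Q)\preceq\varphi(Q)^2Q\preceq\tfrac9{16}C^2 .$$

By (B11) and Gaussian integration, every fixed matrix $A$ satisfies

$$\mathbb E_t\big[1_{X\succ0}\,e^{A\cdot R\varphi(Q)}\big]\le\mathbb E_te^{\frac34A\cdot OC}\le\exp\frac{9\|A\|^2}{16Nt}.$$

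Use this on each cell with $A=0.6Nt\,\psi'([R])$, and sum over the $e^{o(N^2)}$ cells. By (B5) and $\|R\varphi(Q)\|=O(\sqrt K)$,

$$\mathbb E_t\Big[1_{X\succ0}\,e^{Nt[0.6\,\psi'(R)\cdot R\varphi(Q)-0.2025\|\psi'(R)\|^2]}\Big]\le e^{o(N^2)}.$$

By Lemma 2, the Gibbs measure has relative entropy at most $Nt\lambda\langle\Psi(R)\rangle+o(N^2)$ with respect to $\mathbb P_t$. The entropy inequality and (B2) now give

$$\langle\psi'(R)\cdot RU\rangle\le\Big[\frac{8.07}{16}+\frac{1.01+0.2025\cdot4.61}{0.6}\Big]\langle\Psi(R)\rangle+o(K).$$

The bracket is less than $15/4$. Substitution in (B13) completes the proof. ∎

### 6. Proof of Theorem 1

Put

$$\omega=\frac{\Psi(R)}K,\qquad H_0=\frac{2-\gamma}{4t},\qquad \delta(t)=\frac{10^{-7}\gamma}t .$$

Then $\tilde r_4/24\le\omega\le\psi_1\tilde r_4$ and $2\pi(\hat\varepsilon-\varepsilon_0)=H-H_0$.

The law $\mathbb P_t$ involves $(1-\gamma/2+o(1))NK$ Gaussian variables. Comparing normalizations gives, for the Gibbs average at $(t,1)$,

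$$\frac1{NK}\ln\Big\langle e^{NK[(t-t')(H-H_0)+t'(\lambda-1)\omega]}\Big\rangle=\Xi(t',\lambda)-\Xi(t)+O\big((t-t')^2\big)+o(1). \tag{B14}$$

*(a) Specialization lowers the error.* Take $t'=t-s$ and $\lambda=(t/t')^{1/16}$, with $s>0$ small. Lemma 5, integrated along the curve $x\mapsto(x,(t/x)^{1/16})$, gives $\Xi(t',\lambda)\le\Xi(t)+o(1)$. Moreover, $t'(\lambda-1)=s/16+O(s^2)$. Markov's inequality in (B14) shows that, for every $\eta>0$, it is typical that

$$H\le H_0-\omega/16+\eta .$$

*(b) Small positive specialization is excluded.* Apply Lemma 3 to $\mathbb P_t$ conditioned on $X\succ0$ and on one cell. This event has probability $e^{-ND}$. Its barycenter $\bar R$ lies in the cell by convexity. By (B5), whenever $t\Psi(\bar R)\le0.99D$, the cell contributes at most

$$\exp\{-0.01Nt\Psi([R])+o(N^2)\}$$

to the expectation in (B1).

For $t\le t_-$, this applies to every cell. For $t\le t_+$, it applies to every cell meeting $\{\omega\le\delta\}$. Indeed, either Lemma 3 covers the cell, or $D>10^{-6}\gamma K\ge2t\Psi(\bar R)$.

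Sum over cells and use $\Xi\ge-o(1)$. For every $\eta>0$, the event $\omega\ge\eta$ is negligible when $t\le t_-$, and the event $\eta\le\omega\le\delta$ is negligible when $t\le t_+$.

*(c) The unspecialized state.* On $\{\omega\le\eta'\}$, the Gibbs density relative to $\mathbb P_t$ is at most

$$\exp\{Nt[K\eta'-\Psi(C)/2]+o(N^2)\}.$$

Under $\mathbb P_t$, fixed deviations of $\|C\|^2/K$ from $\gamma/t$, or of $\|V\|^2/K$ from $\bar y$, have probability exponentially small in $N^2$. For small enough $\eta'$, their intersection with $\{\omega\le\eta'\}$ is therefore negligible. The same holds for a fixed positive value of $\Psi(C)/K$. Outside these events, $H$ is close to $H_0$ and $\tilde r_2=1-\|V\|^2/K$ is close to $\bar r$.

Combining (a)–(c), for $t\le t_+$ and any tolerance $\eta$, a typical student satisfies either (u) or

$$\omega\ge\delta,\qquad H\le H_0-\delta/17. \tag{B15}$$

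Condition (B15) implies (s) with an absolute constant $c$.

*(d) Large $t$.* Directly from (B1), the event $\omega\le w$ has Gibbs probability at most

$$e^{NK[tw-\Xi(t)]}. \tag{B16}$$

By Lemma 5, $\Xi(t)$ is nondecreasing up to $o(1)$. Lemma 4 then gives $\Xi(t)\ge0.002\gamma-o(1)$ for $t\ge t_+$. By (B16) and (a), condition (B15) is typical for all such $t$.

*(e) A single sharp threshold.* The Gibbs probability of $\omega\ge\delta(t_+)$ is continuous in $t$. It tends to $0$ at $t_-$ and to $1$ at $t_+$. Choose $t_c\in[t_-,t_+]$ where it equals $1/2$, and put $\alpha_c=2\pi t_c$.

For every small tolerance and large $N$, both (u) and (B15) have probability at least $1/3$ at $t_c$. By (B16), $\Xi(t_c)=o(1)$.

Suppose that (B15) has probability at least $e^{-\kappa NK}$ at some $t\le t_+$. Then (B14), with $t'=t+s$ and $\lambda=1$, gives

$$\Xi(t+s)\ge s\delta(t_+)/17-\kappa-O(s^2)-o(1).$$

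Choose $s\le\eta/(2\pi)$ and then $\kappa$ so small that the right side is bounded below by a positive constant.

If $t\le t_c-s$, this contradicts $\Xi(t+s)\le\Xi(t_c)+o(1)$. Hence (B15) is negligible there, and (u) is typical.

At $t=t_c$ the supposition holds. So $\Xi$ is bounded away from zero for $t\ge t_c+s$. By (B16), sufficiently small values of $\omega$ are then negligible, and (B15) is typical. This proves Theorem 1. ∎

## Appendix C: Derivation of the ultra-wide free energy

The functional in Eq. (3) is convex and lower semicontinuous on a compact set, so it has a minimizer $\nu$. Put $a_2=c_2(1-x_2)/(1-\gamma)$, with $a_2=0$ if $\gamma=1$, and $a_k=c_k(1-x_k)\ge0$ for $k\ge3$. By convexity, $\nu$ is a minimizer exactly when it is supported on the maximizers of

$$\mathcal U(m,r)=S(m,r)+\alpha a_2r+\alpha\sum_{k\ge3}a_km^k. \tag{C1}$$

Strict convexity in the moments shows that all minimizers share the moments that enter $\mathcal E$. By compactness, these moments depend continuously on $\alpha$. Since $\mathcal E(\nu)$ is a supergradient of the concave function $f$, it follows that $f$ is continuously differentiable with $f'=\mathcal E(\nu)$.

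### 1. Upper bound on $Z$

Project the tensor in Eq. (1) on $\sum_jB_j^{\otimes k}$. This gives $e_k\ge(1-\tilde r_k)^2$. For $k=2$ and $M<N$, project also on the identity matrix of the orthogonal complement of the teacher subspace. This gives $e_2\ge(1-\tilde r_2)^2/(1-M/N)$. Expanding around a minimizer,

$$\varepsilon_g\ge\mathcal E(\nu)-\sum_{k\ge2}a_k(\tilde r_k-x_k)+\frac12\sum_{k\ge3}c_k(\tilde r_k-x_k)^2-o(1). \tag{C2}$$

Without the last sum, the resulting bound on $Z$ factorizes over student units.

For a single unit $J$, fix an integer $n$. Let $m$ be the Euclidean norm of its $n$ largest teacher overlaps in absolute value. The other overlaps are at most $n^{-1/2}$ in size, so

$$\sum_j(B_j\cdot J)^k\le m^k+n^{-1/2}\qquad(k\ge3).$$

There are at most $M^n$ choices of the $n$ indices. For a fixed choice, $(m^2,\,r-m^2,\,1-r)$ has the Dirichlet distribution with parameters $(n,\,M-n,\,N-M)/2$. Its density has exponential rate $S(m,r)$ at speed $N$. For $\gamma=1$, use only the beta distribution of $m^2$.

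Laplace's method, followed by $n\to\infty$, bounds the single-unit integral by $\exp\{N\max\mathcal U+o(N)\}$. Since $\max\mathcal U=\int\mathcal U\,d\nu$, we obtain $Z\le e^{-NK(f-o(1))}$.

### 2. Lower bound on $Z$

The function $S$ is concave. By shrinking toward an interior point and smoothing, we can therefore approach the minimum in Eq. (3) with measures $\nu$ that have smooth densities of compact support in the interior.

Draw the units independently as follows. Choose $j$ uniformly and $(m,r)$ from $\nu$, and put

$$J=mB_j+\sqrt{r-m^2}\,\theta+\sqrt{1-r}\,\theta'.$$

Here $\theta$ is a uniform unit vector in the teacher subspace orthogonal to $B_j$, and $\theta'$ is a uniform unit vector orthogonal to that subspace. For $\gamma=1$, take $\theta$ uniform in all of $B_j^\perp$. By the Dirichlet density and convexity of relative entropy, the relative entropy per unit is at most $-N\int S\,d\nu+o(N)$.

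Two units with different $j$ have an overlap of order $N^{-1/2}$ in $L^3$. With probability $1/M$ they share $j$, and their overlap is then $mm'+o(1)$. For $k\ge3$, this gives $M\,\mathbb EQ_{12}^k\to x_k^2$ and $\mathbb E\tilde r_k\to x_k$, with bounds uniform in $k$. The diagonal terms in Eq. (1) contribute $M/K\to0$. Hence $\mathbb Ee_k\to(1-x_k)^2$.

The matrix $\mathbb EJJ^T$ is a multiple of the identity on the teacher subspace, and also on its complement. Thus $\mathbb Ee_2\to(1-x_2)^2/(1-\gamma)$, or $0$ when $\gamma=1$. Finally, $\mathbb Ee_1=O(1)$.

It follows that $\mathbb E\hat\varepsilon\to\mathcal E(\nu)$. For every $\eta>0$, the entropy inequality gives

$$\int e^{-NK[\alpha\hat\varepsilon+\eta(e_1+e_2)]}d\mu\ge e^{-NK[f+O(\eta)+o(1)]}.$$

The region $e_1+e_2>L$ contributes at most $e^{-\eta LNK}$ and can be discarded for large $L$. Lemma 1 and $\eta\to0$ now prove Eq. (3).

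Differentiability of $f$ and Chernoff's bound give the concentration of $\varepsilon_g$. Keeping the last sum in (C2) gives the concentration of $\tilde r_k$.

### 3. The transition

By Jensen's inequality, $\nu_0=\delta_{(0,r_0)}$ is the unique best measure supported on $m=0$. By (C1), it is a global minimizer exactly when $\alpha\phi(m)\le I_\alpha(m)$ for all $m$.

The function $\phi$ is not identically zero, because a non-affine Lipschitz function is not a quadratic polynomial. Also,

$$S(m,r)\le S(0,r)-\gamma m^2/2,\qquad \phi(m)\le\phi(1)m^3. \tag{C3}$$

The ratio in Eq. (4) therefore diverges as $m\to0$. It also diverges as $m\to1$, so its minimum is positive and attained.

Both $r_0$ and $a=-\partial_rS(0,r_0)$ are nondecreasing in $\alpha$ when $\gamma<1$. The maximizer of $S(m,r)+ar$ over $r$ increases with $m$, so $\partial I_\alpha(m)/\partial a\le0$. The right side of Eq. (4) is thus continuous and nonincreasing in $\alpha$, and it is constant when $\gamma=1$. Hence $\alpha_*$ exists and is unique.

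For $\alpha\le\alpha_*$, all minimizers share with $\nu_0$ a vanishing moment $x_k$, so they equal $\nu_0$. For $\alpha>\alpha_*$, no minimizer is supported on $m=0$. By (C3) and $a_k\le c_k$,

$$\mathcal U(m,r)\le\mathcal U(0,r)-\gamma m^2/2+\alpha\phi(1)m^3 .$$

This excludes $0<m<\gamma/(2\alpha\phi(1))$ from the support. Continuity of the moments then shows that the mass on $m>0$ vanishes as $\alpha\downarrow\alpha_*$.

Finally, let $m_*$ attain the minimum in Eq. (4) at $\alpha_*$. Move a mass $p$ from $\nu_0$ to $m_*$, with the maximizing value of $r$. For $\alpha>\alpha_*$, the functional changes by at most

$$-p\,(\alpha-\alpha_*)\phi(m_*)+O(p^2).$$

So $f_0-f$ is at least a positive multiple of $(\alpha-\alpha_*)^2$ just above $\alpha_*$, while it vanishes below. Since $f_0$ is smooth, $f$ is not twice differentiable at $\alpha_*$. This proves Theorem 2. ∎
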